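# Robust sequencing by sorting and pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the total weighted completion time on a single machine whose speed changes and breakdowns are unknown when the job sequence is chosen. All jobs are available at time zero, there are no precedence constraints, and interrupted jobs resume without loss. Marchetti-Spaccamela, Megow, Skutella, and Stougie showed that one fixed sequence stays within a factor 4 of a clairvoyant preemptive optimum. They compute it by repeated calls to a knapsack approximation scheme. We give a simpler proof, in which the sequence is obtained by sorting lists and merging neighbors in pairs. The analysis is one short induction, and it yields the factor 4 in polynomial time with no error term. A short exchange argument also removes the approximation scheme from the randomized result. It gives an expected ratio of $e$ in polynomial time, for every machine behavior that is independent of the random choice.

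## 1 Introduction

Suppose that a list of jobs has to be handed to a machine before anything is known about how fast the machine will run, or when it will stop. A list that is good at constant speed can be very bad if a long breakdown comes at the wrong moment. One therefore looks for a single list that is good for every behavior of the machine.

Formally, let $J$ be a set of $n\ge 1$ jobs with processing times $p_j>0$ and weights $w_j>0$, scaled so that the smallest weight is 1. All jobs are available at time zero and may be ordered arbitrarily. The machine works through a sequence $\pi$ that is fixed in advance, and after a breakdown it continues where it stopped. The cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. The benchmark is an optimal preemptive schedule that knows the behavior of the machine. For $S\subseteq J$ we write $p(S)$ and $w(S)$ for the total processing time and the total weight of $S$. Statements on running time refer to rational input, and $\log$ is the binary logarithm.

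The main theorem of Marchetti-Spaccamela, Megow, Skutella, and Stougie [7] provides an efficiently computable sequence whose cost is always within a factor 4 of the benchmark. In Section 2 we give a simpler proof of it, with an algorithm that needs only $O(n\log n+\log w(J))$ operations. In Section 3 we prove the randomized counterpart from [7], with ratio $e$ against machine behavior chosen independently of the random bits. That algorithm uses a different subroutine and is slower, but still polynomial. Neither proof relies on an outside result. We do not treat the other topics of [7], namely precedence constraints, lower bounds, and the offline problem.

The proof in [7] builds the sequence from its end. For each weight budget $1,2,4,\dots$ it takes a set of maximum processing time within that budget. If only the existence of the sequence is wanted, this argument takes a few lines, and we do not claim to shorten it. To compute the sequence, however, it must solve an NP-hard knapsack problem for each budget. It does so by adapting an approximation scheme such as that of Ibarra and Kim [5], which brings in scaling, dynamic programming, and an error $\varepsilon$ that is carried through the analysis. The constant 4 is recovered in [7, Theorem 2] by taking $1/\varepsilon\ge 2w(J)$, so the resulting time bound is pseudopolynomial. The journal version, by Epstein et al. [4], gives the polynomial-time guarantee as $4+\varepsilon$. It also shows that the ratios 4 and $e$ are best possible.

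Our deterministic algorithm solves no general knapsack problem, exactly or approximately. It groups the jobs by the binary order of magnitude of their weights. In each group it sets aside the longest member, pairs up the others, and passes the pairs to the next group. The members that were set aside, taken in reverse order, form the sequence.

The pairing step is not new. It is the *package-merge* method of Larmore and Hirschberg [6], which solves knapsack problems whose sizes are powers of two. Lemma 2 below is in essence its correctness proof for the capacities $1,3,7,\dots$. Our observation is that one run of the method serves all these capacities with nested solutions. The factor 2 lost by rounding the weights then takes the place of the factor 2 that [7] loses by adding up separate solutions. We are not aware of an earlier use of package-merge for robust sequencing.

From [7] we retain the comparison of unfinished weight at each point in time, the geometric budgets, and their random shift; see [1] for a survey of such doubling arguments. The subroutine in Section 3 combines partial enumeration, as in Sahni [10], with Dantzig's greedy rule [2]. Megow and Verschae [9] use a similar split into heavy and light jobs when the speeds are known. The additional step here is that the jobs chosen for earlier budgets make up exactly for the error of the greedy rule. Related work on unknown capacities includes the instance-sensitive guarantees of Megow and Mestre [8] and the $O(n\log n)$ algorithm of Disser et al. [3] for a packing problem in which items that do not fit are discarded.

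## 2 A pairing algorithm for robust sequencing

As in [7], the machine is described by its *capacity function* $f$, where $f(t)$ is the amount of processing it offers up to time $t$. This function is continuous and non-decreasing, satisfies $f(0)=0$, and eventually reaches $p(J)$. Under a sequence $\pi$, a job completes as soon as $f$ reaches the total processing time of that job and its predecessors. An optimal preemptive schedule exists, because running the jobs of any schedule in their order of completion delays none of them.

For $S\subseteq J$, let $W^\pi(S)$ be the weight of the shortest final segment of $\pi$ whose total processing time is at least $p(S)$. In particular, $W^\pi(\emptyset)=0$. The following reduction is from [7], and we include its proof. It covers a deterministic sequence as a special case.

**Lemma 1.** *Let $\pi$ be a random sequence with $\mathbb E[W^\pi(S)]<c\,w(S)$ for every nonempty $S\subseteq J$. Then, for every fixed capacity function, the expected cost of $\pi$ is less than $c$ times the optimum.*

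*Proof.* Let $S_t$ be the set of jobs that an optimal schedule has not finished by time $t$. Then $p(J)-p(S_t)\le f(t)$. The jobs of $\pi$ ahead of the segment defining $W^\pi(S_t)$ need at most $p(J)-p(S_t)$ units of processing, so they are finished by time $t$. Hence $\pi$ has unfinished weight at most $W^\pi(S_t)$ at time $t$.

The cost of a schedule is the integral of its unfinished weight over time. The expected cost of $\pi$ is therefore at most
$$\int_0^\infty \mathbb E[W^\pi(S_t)]\,dt\;<\;c\int_0^\infty w(S_t)\,dt ,$$
and the last integral is the optimum. The inequality is strict because $S_t$ is nonempty on a bounded interval of positive length. □

The algorithm handles disjoint sets of jobs, which we call *bundles*. The *length* of a bundle is its total processing time. Round $k$ receives a list $M_k$ of bundles from the preceding round, and $M_0$ is empty.

**Algorithm P:** For $k=0,1,\dots,m:=\lfloor\log w(J)\rfloor$ do the following.

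1. Let $L_k$ consist of the bundles in $M_k$ and the singletons $\{j\}$ with $2^k\le w_j<2^{k+1}$. Sort $L_k$ by non-increasing length.
2. Let $B_k$ be the first bundle of $L_k$, or $B_k=\emptyset$ if $L_k$ is empty.
3. Form $M_{k+1}$ by merging the second bundle with the third, the fourth with the fifth, and so on. A last bundle without a partner is passed on as it is.

Output the jobs in the order $B_m,\dots,B_1,B_0$, with any order inside each bundle.

**Lemma 2.** *If $0\le i\le m$ and $w(S)<2^{i+1}$, then $p(S)\le p(B_0)+\dots+p(B_i)$.*

*Proof.* Let $S^k:=\{j\in S: w_j<2^k\}$. We show for $k=0,\dots,i+1$ that

> there are at most $w(S^k)/2^k$ bundles in $M_k$ whose total length is at least $p(S^k)-\sum_{h<k}p(B_h)$.

For $k=i+1$ this proves the lemma, since then $S^k=S$ and the number of bundles is less than 1.

For $k=0$ take no bundle, as $S^0=\emptyset$. To pass from $k$ to $k+1$, add the singletons of $S^{k+1}\setminus S^k$ to the given bundles. Each of these singletons weighs at least $2^k$. We thus obtain $r\le w(S^{k+1})/2^k$ members of $L_k$ with total length at least $p(S^{k+1})-\sum_{h<k}p(B_h)$.

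The first $r$ members of $L_k$ have at least this total length. As $r\le 1+2\lfloor r/2\rfloor$, they are contained in the union of $B_k$ and the first $\lfloor r/2\rfloor$ bundles of $M_{k+1}$. These $\lfloor r/2\rfloor$ bundles satisfy the claim for $k+1$. □

**Theorem 1.** *Algorithm P computes a sequence of all jobs with $O(n\log n+\log w(J))$ arithmetic operations and comparisons, and hence in polynomial time. For every capacity function, the cost of this sequence is less than 4 times the optimum.*

*Proof.* The bundles $B_k$ are disjoint, and Lemma 2 with $S=J$ and $i=m$ shows that they contain every job. By induction, every bundle in $L_k$ weighs less than $2^{k+1}$.

Given a nonempty $S\subseteq J$, let $i:=\lfloor\log w(S)\rfloor$. By Lemma 2, the final segment $B_i,\dots,B_0$ has processing time at least $p(S)$. Therefore
$$W^\pi(S)\;\le\;\sum_{k=0}^{i}w(B_k)\;<\;2^{i+2}\;\le\;4\,w(S),$$
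and Lemma 1 gives the ratio.

For the running time, sort the jobs by weight once and store each bundle as a linked list together with its length. Since $|M_{k+1}|=\lfloor |L_k|/2\rfloor$, we have $\sum_k|L_k|\le n+\frac12\sum_k|L_k|$. The lists to be sorted thus have at most $2n$ entries altogether. □

*Example 1.* Let jobs $1,\dots,7$ have weights $1,1,1,1,2,3,4$ and processing times $5,4,3,1,6,2,9$. The rounds are as follows.

| $k$ | sorted list $L_k$ | lengths | $B_k$ |
|---|---|---|---|
| 0 | $\{1\},\{2\},\{3\},\{4\}$ | $5,4,3,1$ | $\{1\}$ |
| 1 | $\{2,3\},\{5\},\{6\},\{4\}$ | $7,6,2,1$ | $\{2,3\}$ |
| 2 | $\{7\},\{5,6\},\{4\}$ | $9,8,1$ | $\{7\}$ |
| 3 | $\{4,5,6\}$ | $9$ | $\{4,5,6\}$ |

One possible output is the sequence $4,5,6,7,2,3,1$.

## 3 The randomized bound

The ratio $e$ comes from budgets that grow by a factor $e$, whereas pairing is tied to the factor 2. We therefore select the sets $B_k$ in another way, again without an approximation scheme.

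Say that $A\subseteq J$ *covers* the budget $b$ if $p(A)\ge p(S)$ for every $S\subseteq J$ with $w(S)\le b$.

**Lemma 3.** *Given $b>0$ and a set $A$ that covers $b/3$, one can find in polynomial time a set $B\subseteq J\setminus A$ with $w(B)\le b$ such that $A\cup B$ covers $b$.*

*Proof.* Call a job outside $A$ *light* if it weighs at most $b/6$, and *heavy* otherwise. List the light jobs by non-increasing ratio $p_j/w_j$. A *candidate* is a set of weight at most $b$ that consists of some heavy jobs and a prefix of this list. It contains at most five heavy jobs, so there are $O(n^6)$ candidates. Let $B$ be a candidate of maximum processing time.

Let $w(S)\le b$. Split $S$ into $S\cap A$, a set $H$ of heavy jobs, and a set $L$ of light jobs. Let $G$ be the longest prefix for which $H\cup G$ is a candidate. Since $p(H)+p(G)\le p(B)$, it suffices to show
$$p(S\cap A)+p(L)\;\le\;p(A)+p(G). \tag{1}$$
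This is clear if $G$ is the entire list. Otherwise let $q$ be the next job in the list, and put $\rho:=p_q/w_q$. The quantity $p_j-\rho w_j$ is non-negative on $G$ and non-positive on all other light jobs. Moreover, $w(G)+w_q>b-w(H)\ge w(L)+w(S\cap A)$. These two facts give
$$p(L)-p(G)\;\le\;\rho\,\bigl(w(L)-w(G)\bigr)\;<\;\rho\,\bigl(w_q-w(S\cap A)\bigr).$$

If $w(S\cap A)\ge w_q$, then $p(L)<p(G)$, and (1) holds. If $w(S\cap A)<w_q$, then $(S\cap A)\cup\{q\}$ weighs less than $2w_q\le b/3$, so $p(S\cap A)+p_q\le p(A)$. Adding $p(L)<p(G)+p_q$ gives (1) again. □

In the following algorithm, the parameter $\delta$ serves only to replace irrational budgets by rational ones.

**Algorithm R:** Draw $Y$ uniformly from $[0,1)$ and let $\delta:=1/(10\,w(J))$. For $k=0,1,\dots,m:=\lceil\ln w(J)\rceil$ do the following.

1. Compute a rational number $b_k$ with $e^{k+Y}\le b_k\le(1+\delta)e^{k+Y}$.
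2. Obtain $B_k$ from Lemma 3 with $A=B_0\cup\dots\cup B_{k-1}$ and $b=b_k$.

Output the jobs in the order $B_m,\dots,B_1,B_0$, with any order inside each set.

**Theorem 2.** *Algorithm R computes a sequence of all jobs in polynomial time. For every capacity function fixed independently of $Y$, the expected cost of this sequence is less than $e$ times the optimum.*

*Proof.* Since $(1+\delta)e\le 1.1\,e<3$, we have $b_0/3<1$ and $b_k/3\le b_{k-1}$ for $k\ge1$. In particular, the empty set covers $b_0/3$. By induction, Lemma 3 applies in every round, and $B_0\cup\dots\cup B_k$ covers $b_k$. As $b_m\ge w(J)$, every job is placed. The first $O(1+\log w(J))$ bits of $Y$ suffice to compute all budgets, so the running time is polynomial.

Fix a nonempty $S\subseteq J$ and let $i:=\lceil\ln w(S)-Y\rceil\in\{0,\dots,m\}$. Then $e^{i+Y}=w(S)\,e^Z$, where $Z:=i+Y-\ln w(S)$ is uniform on $[0,1)$. Thus $b_i\ge w(S)$, and the final segment $B_i,\dots,B_0$ has processing time at least $p(S)$. It follows that
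$$W^\pi(S)\;\le\;(1+\delta)\sum_{k=0}^{i}e^{k+Y}\;=\;(1+\delta)\,\frac{e\,w(S)\,e^{Z}-e^{Y}}{e-1}.$$
Both $e^Y$ and $e^Z$ have expectation $e-1$, and $\delta\,e\,w(S)\le e/10<1$. Hence
$$\mathbb E[W^\pi(S)]\;\le\;(1+\delta)\bigl(e\,w(S)-1\bigr)\;<\;e\,w(S),$$
and Lemma 1 completes the proof. □
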